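# The Price of Restarting OMP and OLS from the Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) have worst case error of order $N^{-1/2}$ after $N$ iterations. Restarting either one from its residual after every iteration gives matching pursuit, whose exponent is $0.182\ldots$ This article determines what happens in between. When OMP is restarted every $m\ge2$ iterations, its exact worst case exponent $\alpha_m$ is given by an explicit equation. It decreases with $m$: $\alpha_2\approx0.104$, $\alpha_3\approx0.039$ and $\alpha_m\sim2^{-m-2}$. If the period is doubled at each restart, OMP need not converge. OLS can fail to converge with any fixed period $m\ge2$, even for a noiseless 2-sparse signal. A restricted isometry condition of order $m$ restores, for both algorithms, an exponent that depends only on the isometry constant.

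## I. Introduction

Let $y=X\beta$, where $X\in\mathbb R^{n\times p}$, $n<p$, has unit norm columns $x_t$. OMP and OLS approximate $y$ by selecting one column per iteration and projecting onto all the columns selected so far.

Kallummil and Kalyani [1] developed stopping rules for a class of algorithms defined by two axioms. The second, *reproducibility*, says that a fresh run on the current residual makes the selections that the interrupted run would have made. They attribute this property to both OMP and OLS. Section II shows that neither has it. This leads to two questions.

P1). How much is lost when OMP is restarted from its residual?

P2). Does OLS respond to restarts in the same way?

**Definition 1:-** A restarted pursuit with schedule $m_1,m_2,\ldots$ works in *cycles*. Cycle $k$ takes the current residual as its input, starts with an empty support, runs $m_k$ iterations and adds the fitted coefficients to the estimate. If $m_k=m$ for all $k$, we write OMP($m$) or OLS($m$).

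**Definition 2:-** Let $r^{(N)}$ be the residual after $N$ iterations in total. The worst case error is
$$\mathcal E_N=\sup\ \|r^{(N)}\|_2/\|\beta\|_1 ,$$
where the supremum is over $n$, $p$, $X$, $\beta\neq0$ and all ways of breaking ties.

### A. Convergence of greedy pursuits: Prior art.

Without restarts, $\mathcal E_N\le N^{-1/2}$ for OMP [4], and the same proof covers OLS. The case $m=1$ is matching pursuit [2], which converges in every Hilbert space [3]. Its upper bound was improved in [4]–[6] to $O(N^{-0.182\ldots})$. Building on [7], [8], Klusowski and Siegel [9] proved that this exponent, due to Sil'nichenko [6], is optimal. These two results are the closest to ours.

Weak greedy algorithms [10] relax the selection step. Super greedy algorithms [11] select several columns at once and were analysed for incoherent dictionaries. Restarts are used in practice in a regularized form of OMP [12]. For GMRES, a longer restart period is known to be harmful on some problems [13]. We know of no earlier rate for OMP($m$) or OLS($m$) on general matrices with $1<m<\infty$.

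### B. Contribution of this article.

One might expect the exponent to rise from $0.182$ towards $1/2$ as $m$ grows. Theorem 1 gives the exponent of OMP($m$) exactly and shows that it falls exponentially. Theorems 2 and 3 show that convergence can be lost altogether, for OMP with growing periods and for OLS with a fixed period. Theorem 4 shows that these effects require ill conditioned groups of columns.

Our upper bound adapts the comparison of residuals at two times used in [5], [6]. Our lower bounds follow [7]–[9] in prescribing the residuals first and fitting a dictionary to them. The main new steps are a sharp bound on coefficient growth within a cycle and a construction that nearly attains it in every cycle.

### C. Notations used.

$\|\cdot\|$ is the Euclidean or Hilbert norm, and $a_k\sim b_k$ means $a_k/b_k\to1$. Put
$$\rho(r)=\sup_t|\langle x_t,r\rangle|,\qquad \|f\|_X=\inf\{\|b\|_1:f=Xb\}.$$
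Thus $|\langle f,r\rangle|\le\|f\|_X\,\rho(r)$. The restricted isometry constant of order $m$ is $\delta_m$. A *dictionary* is a countable family of unit vectors in a real Hilbert space, and we also call its members columns.

### D. Organization of this article.

Section II studies a single cycle. Section III gives the exponent of OMP($m$). Section IV gives the divergence results, and Section V treats well conditioned matrices. The longer proofs are in the appendices.

## II. Reproducibility and a Single Cycle

In a cycle with input $f_0$, the residual $f_i$ is the projection of $f_0$ onto the orthogonal complement of the first $i$ selected columns. Let $P^\perp$ be the current such projection. OMP next selects the column maximizing $|\langle x_t,f_i\rangle|$. OLS maximizes the *score* $|\langle x_t,f_i\rangle|/\|P^\perp x_t\|$ over columns with $P^\perp x_t\ne0$. If a residual is zero, the run stops and all later residuals are zero.

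For both algorithms,
$$\|f_i\|^2-\|f_{i+1}\|^2\ge\rho(f_i)^2,\qquad \langle f_i,f_j\rangle=\|f_j\|^2\quad(i\le j).\tag{1}$$
The first relation is an equality when $i=0$.

### A. OMP and OLS are not reproducible.

Take $x_1=(1,0,0)$, $x_2=(1,1,0)/\sqrt2$, $x_3=(0,0,1)$ and $y=(12,4,1)$. Both algorithms select $1,2,3$, and the first residual is $(0,4,1)$. Started afresh on that residual, both select column 2, reach $(-2,2,1)$, and then select column 1. Reproducibility would require columns 2 and 3.

### B. Growth of the coefficients.

**Lemma 1.** Suppose OMP selects $g_1,\ldots,g_j$ in a cycle, and write $f_0-f_j=\sum_i c_ig_i$. With $\rho_i=\rho(f_{i-1})$ and $T_i=\|f_{i-1}\|^2-\|f_j\|^2$,
$$\|c\|_1\le\rho_1+\sum_{i=2}^j2^{i-1}\frac{T_i}{\rho_i}.$$

*Proof.* Let $S_i=\sum_{l\ge i}|c_l|$. Since $f_{i-1}$ is orthogonal to $g_1,\ldots,g_{i-1}$, (1) gives $T_i=\sum_{l\ge i}c_l\langle g_l,f_{i-1}\rangle$. These inner products have modulus at most $\rho_i$, with equality for $l=i$. Hence $S_i\le T_i/\rho_i+2S_{i+1}$. Taking the inner product of $f_0-f_j$ with $g_1$ gives $S_1\le\rho_1+2S_2$. Combining these inequalities proves the claim. ∎

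The doubling is the one familiar from Gaussian elimination with partial pivoting and from empirical interpolation [14]. For $j=m\ge2$, the weights $2^{i-1}$ add up to
$$K_m=2^m-2 .$$

*Remark 1.* In the first cycle, $T_i\le\langle f_{i-1},y\rangle\le\rho_i\|\beta\|_1$, so $\|c\|_1\le(2^j-1)\|\beta\|_1$. Proposition 1 of the arXiv version of [15] asserts that no such bound exists for $j=3$. However, equation (65) there shows that for small $\varepsilon$ the largest absolute correlation at the second iteration belongs to $x_1$, whereas the example needs $x_2$. The convergence theorems of [15] are unaffected.

## III. The Exponent of OMP with a Fixed Period

For $\gamma>0$ define
$$\lambda=(1+\gamma)^{1/(2+\gamma)},\qquad H(\gamma)=\min_{u\ge1}\left(u-1+u^{-1-\gamma}\right)=\lambda-1+\lambda^{-1-\gamma}.$$
On $(0,1]$ the derivative of $\gamma H(\gamma)$ is $\lambda-1+\lambda^{-1-\gamma}(1-\gamma\log\lambda)>0$. Also $H(0+)=1$ and $H(1)>1/2$. Hence, for each $m\ge2$, there is a unique $\gamma_m\in(0,1)$ with
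$$\gamma_mH(\gamma_m)=\frac1{2^m-2}.\tag{2}$$
Put $\alpha_m=\gamma_m/(4+2\gamma_m)$.

**Theorem 1.** Let $m\ge2$.

a). There is a constant $C_m$ such that restarted OMP satisfies $\|r^{(N)}\|\le C_m\|\beta\|_1N^{-\alpha_m}$ for all $X$, $\beta$, $N$ and all schedules with $m_k\le m$.

b). For every $\alpha>\alpha_m$ there are a dictionary, a 2-sparse $\beta$ and $c>0$ such that OMP($m$) satisfies $\|r^{(N)}\|\ge cN^{-\alpha}$ for all $N\geq1$.

Consequently, OMP($m$) has $\mathcal E_N=N^{-\alpha_m+o(1)}$.

*Proof.* Part a) is proved in Appendix A, and part b) in Appendices B and C. The last statement uses Remark 2 below. ∎

| Period $m$ | 1 ([6], [9]) | 2 | 3 | 4 | 5 | 10 | No restart |
|---|---|---|---|---|---|---|---|
| Exponent | 0.182 | 0.104 | 0.0387 | 0.0173 | 0.0082 | 0.00024 | 0.5 |

The exponents decrease strictly, and $H(0+)=1$ gives $\alpha_m\sim2^{-m-2}$. With $1$ on its right side, (2) is Sil'nichenko's equation for matching pursuit.

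*Remark 2.* All our examples are free of ties, and all give finite under-determined matrices. For a given $N$, keep the support of $\beta$ and the columns selected in the first $N$ iterations. Add the vector $e$ in (8) below, which lies in their span and is orthogonal to every residual. In an orthonormal basis of that span, these columns form a matrix with $n<p=N+O(1)$. The first $N$ iterations and $\|\beta\|_1$ are unchanged.

## IV. Loss of Convergence

A user who does not know the sparsity might lengthen the cycles as the run proceeds. In the worst case this is worse than any fixed period.

**Theorem 2.** Let $(m_k)$ be nondecreasing, with $\sqrt k\,m_{3k}\,(2/3)^{m_k}\to0$. Examples are $m_k=\lceil2\log(k+1)\rceil$, $m_k=k$ and $m_k=2^k$. Then there are a dictionary and a finitely supported $\beta$ for which restarted OMP satisfies $\inf_N\|r^{(N)}\|>0$.

Lemma 1 uses the fact that the selected column has the largest correlation. OLS can instead select a column whose correlation is arbitrarily small. This has the following consequence.

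**Theorem 3.** For every $m\ge2$ and $\epsilon>0$ there are a dictionary and a 2-sparse $\beta$, with $y\neq0$, for which OLS($m$) satisfies $\|r^{(N)}\|\ge(1-\epsilon)\|y\|$ for all $N$.

*Proof.* Both theorems are proved in Appendix D. ∎

*Remark 3.* On one fixed finite matrix, $\rho(r)\ge c_X\|r\|$ on the column space for some $c_X>0$, so (1) forces convergence. For finite matrices, Theorems 2 and 3 say that $\inf_N\mathcal E_N>0$. Thus no rate holds uniformly over matrices.

## V. Restarts under Restricted Isometry

**Theorem 4.** Suppose $m_k\le m$ for all $k$ and $\delta_m<1$. Put $s=\sqrt{1-\delta_m}$. Then restarted OMP and restarted OLS both satisfy
$$\|r^{(N)}\|\le\|\beta\|_1\,(N+1)^{-s/(4+2s)}.$$

*Proof.* Given in Appendix E. ∎

The proof follows the method of [4], [10]. We do not claim that this exponent is optimal.

*Remark 4.* The full rate is recovered if each cycle projects $y$ onto the span of its selected columns and the previous approximant. Every residual then satisfies $\|r\|^2=\langle r,y\rangle\le\rho(r)\|\beta\|_1$, which gives $N^{-1/2}$ as in [4]. This is the known idea of free relaxation [16].

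## VI. Conclusion and Future Research

Restarting from the residual changes the worst case behaviour of OMP and OLS, and it separates the two. OMP($m$) has an exact exponent of order $2^{-m}$, while OLS($m$) has no rate at all. The optimal exponent for a given $\delta_m$ and the size of the factor $N^{o(1)}$ in Theorem 1 are not determined here. Our upper bounds concern noiseless data, and their extension to noisy data is also left open.

## Appendix A: Proof of Theorem 1 a)

We use the following consequence of Bernoulli's inequality. For $\chi\ge1$ and $a,c>0$,
$$0<a'\le a(1-ca^\chi)\quad\Longrightarrow\quad (a')^{-\chi}\ge a^{-\chi}+c.\tag{3}$$
Normalize $\|\beta\|_1=1$, and write $K=K_m$, $\gamma=\gamma_m$ and $H=H(\gamma)$.

### A. A continuous clock.

Consider a cycle with $j\le m$ iterations, in the notation of Lemma 1. Put
$$\mu_i=2^{i-1}T_i\quad(2\le i\le j),\qquad \mu_1=KT_1-\sum_{i\ge2}\mu_i,\qquad\bar\rho_i=\min_{l\le i}\rho_l .$$
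The $T_i$ decrease, and $T_1-T_2=\rho_1^2$, with $T_{j+1}=0$. Hence $\mu_1\ge K\rho_1^2$. Also $\sum_{l\ge i}\mu_l\le KT_i$, with equality for $i=1$.

Assign to iteration $i$ an interval of length $\mu_i/\bar\rho_i$. By Lemma 1, applied to the first $i$ iterations, $\|f_0-f_i\|_X$ is at most the total length of the first $i$ intervals.

Place the intervals of all cycles end to end, starting at $1$. They fill $[1,B_\infty)$ for some $B_\infty\le\infty$. Let $\varrho(B)=\bar\rho_i$ on the interval of iteration $i$, and $\varrho(B)=0$ for $B\ge B_\infty$. Define
$$A(B)=\|y\|^2-\frac1K\int_1^B\varrho .$$
At the end of each cycle, $A$ equals the squared norm of the residual. In particular $A\ge0$. On the interval of iteration $i$, we have $A(B)\le\|f_j\|^2+T_i=\|f_{i-1}\|^2$.

For $B$ in that interval, choose $u_B\in\{f_0,\ldots,f_{i-1}\}$ with $\rho(u_B)=\varrho(B)$. Then
$$\|u_B\|_X\le B,\qquad\|u_B\|^2\ge A(B).$$

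By (1), $\rho(r^{(N)})\to0$. So if $B_\infty<\infty$, then $\|r^{(N)}\|^2\le B_\infty\,\rho(r^{(N)})\to0$, and $A=0$ on $[B_\infty,\infty)$.

### B. Comparing two times.

We claim that
$$A(B)\le(B'-B)\varrho(B)+B\varrho(B')\qquad(1\le B\le B').\tag{4}$$
We may assume $B<B_\infty$. Let the cycle containing $B$ occupy $[B_0,B_1)$, with input $f_0$ and output $f_j$. Since $\varrho$ is nonincreasing on this cycle and $K\geq1$,
$$A(B)\le A(B'')+(B''-B)\varrho(B),\qquad B''=\min(B',B_1).$$
If $B'<B_1$, then (4) follows from
$$A(B')\le\|u_{B'}\|^2=\langle u_{B'},f_0\rangle\le B_0\,\varrho(B').$$
If $B_1\le B'<B_\infty$, it follows from
$$A(B_1)=\langle u_B,f_j\rangle=\langle u_B,f_j-u_{B'}\rangle+\langle u_B,u_{B'}\rangle\le(B'-B_1)\varrho(B)+B\varrho(B').$$
If $B'\ge B_\infty$, replace $u_{B'}$ in this decomposition by $r^{(N)}$ and let $N\to\infty$.

### C. Integration.

Let $I(T)=\int_1^TB^{\gamma-1}A(B)\,dB$ and $W(T)=\int_1^TB^\gamma\varrho(B)\,dB$. Integration by parts gives
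$$\gamma I(T)=T^\gamma A(T)-A(1)+W(T)/K.$$
Take $B'=\lambda B$ in (4), multiply by $B^{\gamma-1}$ and integrate. Since $W(\lambda T)-W(T)\le(\lambda T)^\gamma KA(T)$,
$$I(T)\le(\lambda-1)W(T)+\lambda^{-1-\gamma}W(\lambda T)\le H\,W(T)+\frac K\lambda T^\gamma A(T).$$
As $\gamma H=1/K$, the terms in $W$ cancel when the last two displays are combined. This leaves
$$\Big(1-\frac1{\lambda H}\Big)T^\gamma A(T)\le A(1)\le1.$$
Since $\gamma\le1$, we have $\lambda H-1\ge(\lambda-1)(\lambda-1/\lambda)>0$. Therefore $A(T)\le CT^{-\gamma}$, where $C$ depends only on $m$.

Let $f\ne0$ be the residual after $k$ cycles, and put $a_k=\|f\|^2$. We have shown that $\|f\|_X\le(C/a_k)^{1/\gamma}$. Using (1) and $\rho(f)\ge a_k/\|f\|_X$,
$$a_{k+1}\le a_k\big(1-C^{-2/\gamma}a_k^{1+2/\gamma}\big).$$
By (3), $a_k=O(k^{-\gamma/(2+\gamma)})$. Finally, $N$ iterations contain at least $\lfloor N/m\rfloor$ complete cycles. ∎

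## Appendix B: Prescribing the Residuals of OMP

### A. One cycle.

**Lemma 2.** Let $m\ge2$, $1<b<2$, $0<\zeta\le1/3$ and $M=2/\zeta^2$. Let $\varepsilon>0$ satisfy $\eta:=\sqrt m\,M\varepsilon\le1/3$. Then $\mathbb R^m$ contains a basis of unit vectors $g_1,\ldots,g_m$, a unit vector $D$ and a vector $z\perp D$ with the following properties.

a). OMP with input $D$ selects $g_1,\ldots,g_m$ in this order, without ties, each with correlation at least $\varepsilon$.

b). For $j<m$, the projection $D^{(j)}$ of $D$ onto $\mathrm{span}(g_1,\ldots,g_j)$ has norm at most $\eta$. Also $\|z\|\le2\eta$.

c). There is $\theta>0$ such that $\langle g_i,D+z\rangle=\theta$ for all $i$, and
$$\frac\varepsilon\theta\ge(1-\eta^2)\big(1+\sqrt{1-5\zeta^2}\big)\sum_{l=0}^{m-2}b^l.\tag{5}$$

We call this configuration a *block*. The right side of (5) tends to $K_m$ as $b\to2$ and $\zeta,\eta\to0$.

*Proof.* Let $q_1,\ldots,q_m$ be orthonormal. Put $D=\sum a_iq_i$, where $a_1=M\varepsilon$, $a_i=\varepsilon/\zeta$ for $1<i<m$, and $a_m>0$ makes $\|D\|=1$. Then $1-a_m^2\le\eta^2$ and $\varepsilon/a_m\le\zeta$. Let $g_1=q_1$ and
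$$g_i=-\xi_iq_1+\frac\varepsilon{a_i}q_i-b\zeta\,\mathbf 1_{\{i\ge3\}}\,q_{i-1}\qquad(2\le i\le m),$$
where $\xi_i>0$ makes $\|g_i\|=1$. Then $\xi_i\ge\sqrt{1-5\zeta^2}$. For $i\ge3$ we also have $\xi_i\le1-\zeta^2/2$, that is, $\xi_iM\le M-1$.

The correlations with $D$ are $M\varepsilon$ for $g_1$, $(1-\xi_2M)\varepsilon$ for $g_2$, and $-(b-1+\xi_iM)\varepsilon$ for $i\ge3$. So $g_1$ is selected first.

After $g_1,\ldots,g_j$, with $1\le j<m$, the residual is $\sum_{i>j}a_iq_i$. Its correlation is $\varepsilon$ with $g_{j+1}$ and $(1-b)\varepsilon$ with each later column. This proves a) and the first claim in b).

Now put
$$w_1=1/M,\qquad w_i=\sum_{l=2}^i(1+\xi_l)b^{i-l}\quad(i\ge2),\qquad\bar w=\sum_i a_i^2w_i .$$
Define $z$ by $D+z=\bar w^{-1}\sum a_iw_iq_i$. Then $z\perp D$, and substitution gives $\langle g_i,D+z\rangle=\varepsilon/\bar w=:\theta$ for all $i$. The bound $\bar w\ge a_m^2w_m$ gives (5). Since $0\le w_i\le w_m$,
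$$\|z\|^2=\frac{\sum a_i^2(w_i-\bar w)^2}{\bar w^2}\le\frac{\sum a_i^2(w_i-w_m)^2}{\bar w^2}\le\frac{1-a_m^2}{a_m^4}\le4\eta^2.\qquad∎$$

### B. Joining the cycles.

For a sequence $(R_k)$ in a Hilbert space, define
$$d_k=R_{k-1}-R_k,\qquad E_k=\langle d_k,R_k\rangle=\tfrac12\big(\|R_{k-1}\|^2-\|R_k\|^2-\|d_k\|^2\big),$$
$$\nu_k=\frac{\|d_k\|^2+E_k}{E_{k-1}},\qquad\Delta_k=\|d_k\|^2+E_k+E_{k-1}.$$

**Lemma 3.** Suppose $E_k>0$ for $k\ge\bar k$ and $\nu_k\le2$ for $k>\bar k$. For each $k>\bar k$, take a block with parameters $m_k,\varepsilon_k,\eta_k,\theta_k$. Assume that
$$\theta_k\frac{|\langle d_k,R_{l-1}\rangle|}{\sqrt{\Delta_k\Delta_l}}+3\eta_l^2<\varepsilon_l\qquad(k,l>\bar k,\ k\ne l),\tag{6}$$
$$|\langle R_{\bar k},R_{l-1}\rangle|=O\big(\varepsilon_l\sqrt{\Delta_l}\big)\qquad(l\to\infty).\tag{7}$$
Then there are a dictionary and a 2-sparse $\beta$ for which OMP with schedule $m_{\bar k+1},m_{\bar k+2},\ldots$ ends the cycle labelled $k$ with a residual of norm at least $\|R_k\|$.

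*Proof.* Enlarge the space by vectors $h_k$ with $\|h_k\|^2=E_k$, orthogonal to each other and to all $R_l$. Put
$$r_k=R_k+h_k,\qquad v_k=d_k-h_k.$$
Then $r_{k-1}=r_k+v_k+h_{k-1}$, and the three summands are mutually orthogonal. Moreover $\|v_k\|^2=\nu_k\|h_{k-1}\|^2$ and $\|v_k+h_{k-1}\|^2=\Delta_k$.

With $D,z$ from block $k$, define for $u\in\mathbb R^{m_k}$
$$Q_ku=\Delta_k^{-1/2}\big(\langle u,D+z\rangle v_k+\langle u,D-\nu_kz\rangle h_{k-1}\big).$$
Expanding gives
$$\|Q_ku\|^2=\langle u,D\rangle^2+\nu_k\langle u,z\rangle^2\le\|u\|^2,$$
because $z\perp D$ and $\nu_k\|z\|^2\le8\eta_k^2\le1$. Hence
$$J_ku=Q_ku\oplus(I-DD^T-\nu_kzz^T)^{1/2}u$$
is an isometry, where the second summand lies in a new orthogonal copy of $\mathbb R^{m_k}$. Its range is orthogonal to $r_k$, and $r_{k-1}=r_k+\sqrt{\Delta_k}\,J_kD$.

Let $y=r_{\bar k}$. The dictionary consists of all the vectors $J_kg_i$, together with
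$$x_\pm=\tau y\pm\sqrt{1-\tau^2\|y\|^2}\;e,\tag{8}$$
where $e$ is a new orthogonal unit vector and $\tau>0$ is small. Thus $y=(x_++x_-)/(2\tau)$.

Suppose cycle $l$ has input $r_{l-1}$ and has selected the first $j<m_l$ columns of block $l$. Its residual is
$$r=r_{l-1}-\sqrt{\Delta_l}\,J_lD^{(j)}.$$
Within block $l$, the next column is the unique maximizer, with correlation at least $\varepsilon_l\sqrt{\Delta_l}$.

Since $\langle D^{(j)},D\rangle=\|D^{(j)}\|^2\le\eta_l^2$ and $|\langle D^{(j)},z\rangle|\le2\eta_l^2$, we have $\|Q_lD^{(j)}\|\le3\eta_l^2$. So every $x$ orthogonal to the $l$-th new copy satisfies
$$|\langle x,r\rangle|\le|\langle x,r_{l-1}\rangle|+3\eta_l^2\sqrt{\Delta_l}\,\|x\|.\tag{9}$$

Let $x=J_kg_i$ with $k\ne l$. Then $\langle x,r_{l-1}\rangle$ is zero if $k=l-1$, and equals $\theta_k\langle d_k,R_{l-1}\rangle/\sqrt{\Delta_k}$ otherwise. By (6) and (9), $x$ is not selected.

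For $l>\bar k+1$ we have $\langle y,r_{l-1}\rangle=\langle R_{\bar k},R_{l-1}\rangle$. So (6), (7) and (9) give $|\langle y,r\rangle|\le C\varepsilon_l\sqrt{\Delta_l}$, with $C$ independent of $l$ and $j$. For $\tau<1/C$, the columns $x_\pm$ are not selected either.

By induction, cycle $l$ selects block $l$ and outputs $r_l$, whose norm is at least $\|R_l\|$. ∎

## Appendix C: Proof of Theorem 1 b)

**Lemma 4.** Let $0<\gamma\le1$ and $\kappa>1/H(\gamma)$. There is a $C^1$ curve $R(s)$, $s>0$, in a Hilbert space such that $\|R(s)\|^2=s^{-\gamma}$, $\|R'(s)\|=O(s^{-1-\gamma/2})$, and
$$|\langle R(s)-R(s'),R(t)\rangle|\le\kappa|s-s'|\,t^{-1-\gamma},\qquad|\langle R(s),R(t)\rangle|\le\kappa s\,t^{-1-\gamma}.\tag{10}$$

*Proof.* Put $\kappa_0=1/H(\gamma)\ge1$, $a=1+\gamma/2$ and $u_0=\log\lambda\le(\log2)/3<1/4$. Define
$$\psi(u)=\begin{cases}(1+\kappa_0)e^{\gamma|u|/2}-\kappa_0e^{a|u|},&|u|\le u_0,\\ \kappa_0e^{-a|u|},&|u|\ge u_0.\end{cases}$$
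The identities $\kappa_0H(\gamma)=1$ and $\lambda^{2+\gamma}=1+\gamma$ make $\psi$ continuously differentiable at $\pm u_0$. Also $\psi(0)=1$ and $\psi'(0+)=\gamma/2-\kappa_0$. Taking the Fourier transform of the distribution $a^2\psi-\psi''$ gives
$$\tfrac12(a^2+\omega^2)\hat\psi(\omega)=\kappa_0-\frac\gamma2+(1+\gamma)(1+\kappa_0)\int_0^{u_0}e^{\gamma u/2}\cos(\omega u)\,du.$$
Since $(\sin v)/v\ge-1/\pi$, the integral is at least $-u_0(1/\pi+e^{1/8}-1)>-1/8$. The right side is therefore at least $\kappa_0/2-4\kappa_0/8=0$.

By Bochner's theorem, there is a continuous curve $U$ in a real Hilbert space with $\langle U(u),U(u')\rangle=\psi(u-u')$. Let $\tilde R(s)=s^{-\gamma/2}U(\log s)$ and $\Phi(s,t)=\langle\tilde R(s),\tilde R(t)\rangle$. With $v=t/s$,
$$t^{1+\gamma}\partial_s\Phi(s,t)=\begin{cases}\kappa_0,&v>\lambda,\\ v^{1+\gamma}\big((1+\gamma)\kappa_0v-\gamma(1+\kappa_0)\big),&1<v<\lambda,\\ -\kappa_0,&1/\lambda<v<1,\\ -\kappa_0(1+\gamma)v^{2+\gamma},&v<1/\lambda.\end{cases}$$
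The second expression increases from $\kappa_0-\gamma\ge0$ to $\kappa_0$. The fourth lies in $[-\kappa_0,0]$. Since $\Phi(0+,t)=0$, the curve $\tilde R$ satisfies (10) with $\kappa_0$ in place of $\kappa$.

To obtain a smooth curve, set
$$R(s)=\frac{c_\epsilon}\epsilon\int_0^\epsilon\tilde R(se^u)\,du,$$
where $c_\epsilon>0$ makes $\|R(1)\|=1$. Then $c_\epsilon\to1$ as $\epsilon\to0$. The homogeneity of $\Phi$ gives $\|R(s)\|^2=s^{-\gamma}$. The derivative is $R'(s)=c_\epsilon(\tilde R(se^\epsilon)-\tilde R(s))/(\epsilon s)$, which has the stated size. Finally, (10) holds with the constant $c_\epsilon^2e^\epsilon\kappa_0$, which is less than $\kappa$ for small $\epsilon$. ∎

Now fix $\gamma\in(\gamma_m,1]$ with $\gamma/(4+2\gamma)\le\alpha$. Since $\gamma H(\gamma)>1/K_m$, we can choose $\kappa$ with $1/H(\gamma)<\kappa<K_m\gamma$. Take the curve of Lemma 4 and put
$$s_k=k^{1/(2+\gamma)},\qquad R_k=R(s_k),\qquad\sigma_k=s_k-s_{k-1}\sim\frac{s_k^{-1-\gamma}}{2+\gamma}.$$
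Then $\|d_k\|^2=O(\sigma_k^2/k)$ and $\|R_{k-1}\|^2-\|R_k\|^2\sim\gamma(2+\gamma)\sigma_k^2$. Hence
$$2E_k\sim\Delta_k\sim\gamma(2+\gamma)\sigma_k^2,\qquad\nu_k\to1.$$
By (10), uniformly in $k,l>\bar k$ as $\bar k\to\infty$,
$$\frac{|\langle d_k,R_{l-1}\rangle|}{\sqrt{\Delta_k\Delta_l}}\le\frac{\kappa\,\sigma_k\,s_{l-1}^{-1-\gamma}}{\sqrt{\Delta_k\Delta_l}}=\frac\kappa\gamma+o(1).$$

Use the same block in every cycle. Since $\kappa/\gamma<K_m$, (5) allows us to choose $b$ and $\zeta$, and then $\varepsilon$, so that
$$\frac\theta\varepsilon\cdot\frac\kappa\gamma+3mM^2\varepsilon<1.$$
Then (6) holds once $\bar k$ is large. Condition (7) follows from the second bound in (10). Lemma 3 now gives $\|r^{(N)}\|\ge(\bar k+N)^{-\gamma/(4+2\gamma)}$. ∎

## Appendix D: Proofs of Theorems 2 and 3

Let $\phi\in C^1(\mathbb R)$ have unit $L^2$ norm and support in $[0,1]$. In $L^2(\mathbb R)$, put
$$R_k=\sqrt{1+k^{-1/2}}\;\phi(\cdot-\log k).$$
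Then $\|R_k\|>1$ and $\|d_k\|=O(1/k)$. It follows that $2E_k\sim\Delta_k\sim\frac12k^{-3/2}$ and $\nu_k\to1$. For large $k$ and $l>3k$, the vector $R_{l-1}$ is orthogonal to $R_k$ and $d_k$, because their supports are disjoint.

### A. OMP with growing periods.

Use blocks of size $m_k$ with $b=3/2$, $\zeta=1/3$ and $\varepsilon_k=1/(6M^2m_k)$. Then $3\eta_k^2=\varepsilon_k/2$, and (5) gives $\theta_k\le(2/3)^{m_k-2}$.

The first term of (6) vanishes for $l>3k$. For $l\le3k$ it is
$$O\big(\sqrt k\,(2/3)^{m_k}\big)=o(1/m_{3k}),$$
while $\varepsilon_l\ge\varepsilon_{3k}$. So (6) holds for large $\bar k$. Condition (7) holds because its left side vanishes for large $l$. Lemma 3 gives an example for the schedule $m_{\bar k+1},m_{\bar k+2},\ldots$ in which every residual has norm at least $1$.

To include the first $\bar k$ cycles, add $m_1+\cdots+m_{\bar k}$ orthonormal columns, orthogonal to everything else. Give them distinct coefficients larger than the norm of the previous input. They are selected during the first $\bar k$ cycles and never again. ∎

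### B. OLS with a fixed period.

For $k>\bar k$, take new orthonormal vectors $q_{k,1},\ldots,q_{k,m-1}$. Put
$$h_{k-1}=\sum_{i=1}^{m-1}a_{k,i}\,q_{k,i},\qquad a_{k,1}>\cdots>a_{k,m-1}>0,\qquad\|h_{k-1}\|^2=E_{k-1}.$$
Define $r_k$, $v_k$, $y$ and $x_\pm$ as in the proof of Lemma 3. Note that $\langle v_k,R_{k-1}\rangle=\|v_k\|^2$. The dictionary consists of $x_\pm$, all the $q_{k,i}$, and the vectors
$$g_k=\frac{q_{k,m-1}-\tau_kv_k}{\|q_{k,m-1}-\tau_kv_k\|},\qquad0<\tau_k<\frac{a_{k,m-1}}{\|v_k\|^2}.$$

Suppose cycle $l$ has input $r_{l-1}$ and has selected $q_{l,1},\ldots,q_{l,j}$. Its residual is $r=R_{l-1}+\sum_{i>j}a_{l,i}q_{l,i}$.

**Case 1:-** $j<m-1$. The column $q_{l,j+1}$ has score $a_{l,j+1}$. The later $q_{l,i}$ have smaller scores, and $g_l$ has score less than $a_{l,m-1}$.

**Case 2:-** $j=m-1$. Now $r=R_{l-1}$, and $P^\perp g_l$ is a nonzero multiple of $v_l$. So $g_l$ has score $\|v_l\|$. Selecting it leaves $R_{l-1}-v_l=r_l$.

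In both cases the intended column has a positive score that does not depend on $\tau$ or on any $\tau_k$. It remains to exclude the other columns.

For $k\ne l$, the $q_{k,i}$ have score zero. The projection $P^\perp$ preserves the $q_{k,m-1}$ component of $g_k$, so $g_k$ has score at most $\tau_k|\langle v_k,r\rangle|$. This vanishes for $l>3k$. Similarly, $x_\pm$ have score at most $\tau|\langle y,r\rangle|/\sqrt{1-\tau^2\|y\|^2}$, which vanishes for $l>3\bar k$.

Each of $\tau$ and $\tau_k$ is therefore subject to only finitely many smallness conditions. Choose them to satisfy these conditions. Then cycle $l$ outputs $r_l$ for every $l$, and all residuals have norm at least $1$. Since $\|y\|^2=1+\bar k^{-1/2}+E_{\bar k}\to1$ as $\bar k\to\infty$, the theorem follows. ∎

## Appendix E: Proof of Theorem 4

Normalize $\|\beta\|_1=1$. We claim that the input $f_0\neq0$ of every cycle satisfies $\|f_0\|_X\le B:=\|f_0\|^{-2/s}$. This holds in the first cycle, since $\|y\|\le1$.

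Assume it for a cycle with output $f_j\ne0$. By (1), each residual in that cycle satisfies
$$\rho(f_i)\ge\|f_i\|^2/B\ge\|f_i\|^{2+2/s}.\tag{11}$$
Hence $\Delta:=\|f_0\|^2-\|f_j\|^2\ge j\|f_j\|^4/B^2$. Since $\|f_0-f_j\|^2=\Delta$, the coefficients fitted in the cycle satisfy
$$\|c\|_1\le\sqrt j\,\|c\|_2\le\frac{\sqrt{j\Delta}}s\le\frac{B\Delta}{s\|f_j\|^2}.$$
Bernoulli's inequality gives
$$\|f_j\|_X\le B\Big(1+\frac\Delta{s\|f_j\|^2}\Big)\le B\Big(1+\frac\Delta{\|f_j\|^2}\Big)^{1/s}=\|f_j\|^{-2/s}.$$
This proves the claim, so (11) holds at every iteration. By (1), $a_N=\|r^{(N)}\|^2$ satisfies $a_{N+1}\le a_N(1-a_N^{1+2/s})$. As $a_0\le1$, (3) gives $a_N\le(N+1)^{-s/(2+s)}$. ∎
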